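# Learn-and-Adapt with Multiscale Momentum: Nearly Optimal Delay from Local Prices in Elastic Flow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic dual gradient methods let each node of a queueing network set a price from its own workload. Their cost-delay guarantees contain network-dependent constants, so they do not say how much is lost relative to central control. This paper shows that the loss can be made polylogarithmic, network by network. The setting is a flow network with i.i.d. states, link-separable strongly convex costs, and a nondegenerate dual optimum. Let $\chi$ bound its size and conditioning, and let the tradeoff parameter $\mu$ be polynomially small in $\chi$. We give a scheme in which each node adds a momentum filter of its own net input to a learned multiplier, knowing neither the statistics nor the global topology. Its average backlog is within $O(\log^2\chi\sqrt{\log(1/\mu)})$ of the least backlog of any causal policy with the same cost. Memoryless local prices cannot match this. On an $n$-node line at polynomially small cost gaps, any rule that prices each node by a nondecreasing, small-slope function of its current queue needs $\sqrt n/\mathrm{polylog}(n)$ times more backlog.

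## I. Introduction

Large networks need controllers that are simple, distributed, and able to work without a traffic model. The stochastic dual gradient (SDG) or backpressure method [2], [3] meets these requirements. It pays for a cost gap $O(\mu)$ with backlog $O(1/\mu)$.

The dependence on $\mu$ is by now well studied. Berry and Gallager [4] proved a lower bound of order $1/\sqrt\mu$ for a fading link. Neely [5] extended it to downlinks and attained it within a logarithm. Huang and Neely [6] reduced delay by removing the optimal multiplier from the queues, and [7] learned that multiplier from data. Heavy-ball prices were proposed in [8]. The starting point here is the learn-and-adapt method (LA-SDG) of Chen, Ling and Giannakis [1], which uses two gradients per slot for the tradeoff $[\mu,\log^2(\mu)/\sqrt\mu]$. For a single queue with controlled arrivals, Qu and Varma [9] give bounds that match up to an absolute constant.

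Much less is known about the dependence on the network. The backlog of SDG can be quadratic in the number of hops [10], because its queues store the multipliers. Learning removes that effect, but the fluctuations remain. For storage networks, Kanoria et al. [11] showed that linear-quadratic designs are nearly optimal on one- and two-dimensional grids, using nonlocal feedback and known statistics. Limits of local linear feedback on lattices appear in [12]. These results leave a basic question: *can nodes that see only their own workload approach the delay of the best central controller for the network they are in?*

The contributions are as follows. All concern long-run averages under Assumptions 1–3 of Section V, at polynomially small cost gaps.

- **c1)** A convex program assigns a number $\kappa$ to each network. Every causal policy with cost gap $G$ and backlog $Q$ satisfies $G+\mu^{3/2}Q\ge\mu\kappa/11$. The constant is independent of size, topology and spatial correlation (Theorem 1).
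- **c2)** A local scheme, learn-and-adapt with multiscale momentum (LA-MM), meets this bound up to logarithmic factors on every such network. It uses the same gradient evaluations and messages as LA-SDG (Theorem 2).
- **c3)** On a line, monotone memoryless local prices with small slopes lose a factor $\sqrt n/\mathrm{polylog}(n)$, even when designed with full knowledge. This class includes LA-SDG with its multiplier fixed at the optimum (Theorem 3).

Several tools are borrowed. The converse adapts the fractional obstacle decomposition used for Riesz transforms in [13], [14]. The algorithm combines Bode's constant-phase loop and its approximation by geometrically spaced poles [15], root-mean-square normalization [16], and shadow counters [10]. Its stability proof is a passivity argument in the spirit of [17]. The energy estimate behind c3) follows the maximum-overhang argument of [18].

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, and vector inequalities are entrywise. We write $\langle a_t\rangle:=\limsup_{T}\frac1T\sum_{t\le T}\mathbb E[a_t]$. The operator $\mathbb E_t$ conditions on everything before the state of slot $t$ is drawn. The letters $C,c$ denote positive absolute constants that may change between occurrences.

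## II. Network Resource Allocation

### A. The flow model

There are $n$ nodes and a set $\mathcal E$ of links. Each link leaves a node and either enters another node or exits the network. The incidence matrix $A$ has entry $-1$ where a link leaves a node and $+1$ where it enters one.

The state $s_t$ determines the arrivals $c_t\in\mathbb R^n_+$ and the cost $\Psi_t(x)=\sum_e\Psi^e(x^e;s_t)$. After observing it, the controller chooses $x_t\in\mathcal X=\{0\le x\le\bar x\}$. The queues evolve as
$$q_{t+1}=[q_t+g_t]^+,\qquad g_t:=Ax_t+c_t,\qquad q_1=0.\tag{1}$$
This is the model of [1] with link-separable costs, as in its load-balancing application.

A policy is *causal* if $x_t$ depends only on $s_1,\dots,s_t$ and independent randomness. It may be centralized and may know the state distribution. Its cost gap and backlog are
$$G:=\langle\Psi_t(x_t)\rangle-\Psi^*,\qquad Q:=\langle\mathbf 1^\top q_t\rangle,$$
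where $\Psi^*$ is the infimum cost over causal policies with finite backlog. Let $Q^*(\epsilon)$ be the infimum of $Q$ over causal policies with $G\le\epsilon$. As usual, backlog is the measure of delay.

### B. Motivating setup

In the *$n$-node line*, $n\ge2$, link $i$ carries traffic from node $i$ to node $i-1$, and link $1$ exits. Each link has cost $x^2/2$ and capacity $4n$. Arrivals are $c_t^i=2+\xi_t^i$, with all $\xi_t^i$ independent and uniform on $[-1,1]$.

Imbalances between neighbors are cheap to correct, while imbalances across the whole line are expensive. A good controller must therefore act on many time scales at once.

## III. Online Network Management via Prices

For $\lambda\in\mathbb R^n$, define
$$\mathcal L_t(x,\lambda)=\Psi_t(x)+\lambda^\top(Ax+c_t),\qquad \mathcal D_t(\lambda)=\min_{x\in\mathcal X}\mathcal L_t(x,\lambda),\qquad\mathcal D=\mathbb E[\mathcal D_t].$$
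Let $x_t(\lambda)$ be the minimizer, and put $g_t(\lambda)=Ax_t(\lambda)+c_t$. For strongly convex costs, $\mathcal D$ is concave and $\nabla\mathcal D(\lambda)=\mathbb E[g_t(\lambda)]$. Each link finds its flow from the prices at its endpoints.

A pricing policy chooses $\gamma_t$ and allocates $x_t(\gamma_t)$. SDG uses $\gamma_t=\mu q_t$. LA-SDG uses $\gamma_t=\hat\lambda_t+\mu q_t-\theta$, where $\theta$ is a bias and $\hat\lambda_t$ is learned from a second gradient. The scheme below keeps this learning step and replaces the correction $\mu q_t-\theta$.

## IV. Learn-and-Adapt with Multiscale Momentum

### A. LA-MM as a self-tuning scheme

The common inputs are $\mu$ and a bound $\chi\ge2$, specified in Assumption 3. Put
$$\ell=\ln(1/\mu),\quad m=\lceil10\log_2\chi\rceil,\quad R=(\chi\ell)^8,\quad\Gamma=2\chi^7.$$
Let $\omega_k=2^k\chi^{-5}$ for $0\le k\le m$, with weights $a_0=1$ and $a_1=\dots=a_m=1/m$.

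**Algorithm 1 (LA-MM).** Initialize $\hat\lambda_1=z_1=v_{k,1}=0$ and $b_1=\mathbf 1$. All updates are entrywise. In slot $t$:

1. *Price.* Let $\bar z_t$ be $z_t$ clipped to $[-R,R]$, and set
$$p_t=\sum_{k=0}^m v_{k,t}+\Gamma(z_t-\bar z_t),\qquad\gamma_t=\hat\lambda_t+\sqrt\mu\,p_t.\tag{2}$$
2. *Allocation.* Implement $x_t(\gamma_t)$, so that $g_t=g_t(\gamma_t)$.
3. *Adaptation.* Update
$$\begin{aligned}z_{t+1}&=z_t+\sqrt\mu\,g_t+\mu^2,\\ v_{k,t+1}&=(1-\mu\omega_k)v_{k,t}+\mu a_k\bar z_t/b_t,\\ b_{t+1}^2&=(1-\mu^3)b_t^2+\mu^3(\bar z_t^2+\chi^{-4}).\end{aligned}\tag{3}$$
4. *Learning.* Let $\hat\lambda_{t+1}$ be $\hat\lambda_t+t^{-1/2}g_t(\hat\lambda_t)$ clipped to $[0,\chi]$.

The counter $z^i$ is a scaled, signed version of the queue at node $i$. The term $\mu^2$ slowly drains the physical queue, so no bias needs tuning. The gain $b^i$ tracks the root mean square of the counter. Clipping is a safeguard that is rarely active in steady state.

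### B. LA-MM as a bank of heavy-ball iterations

With a frozen gain and no clipping, (3) gives
$$v_{k,t+2}-v_{k,t+1}=(1-\mu\omega_k)(v_{k,t+1}-v_{k,t})+\mu^{3/2}a_k(g_t+\mu^{3/2})/b.$$
Each register is thus a heavy-ball iterate, and the memories are geometrically spaced. In time units of $1/\mu$ slots, their joint transfer function is
$$K(s)=\sum_{k=0}^m\frac{a_k}{s+\omega_k}.\tag{4}$$
Across the band $[\omega_0,\omega_m]$, its magnitude is comparable to that of an integrator, and it provides a phase margin of order $1/m$. Every mode of the network is therefore damped, although no node knows the modes.

### C. Complexity and distributed implementation

Each link solves two scalar problems per slot. Neighbors exchange the two prices and the resulting flows, as in LA-SDG. Each node additionally updates $O(\log\chi)$ registers using only its own net input $g_t^i$.

## V. Optimality and Stability of LA-MM

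**Assumption 1.** The states are i.i.d. and the costs are bounded. Each $\Psi^e(\cdot;s)$ is continuous and $\sigma$-strongly convex. Also, $\|Ax+c_t\|\le M$ on $\mathcal X$.

**Assumption 2 (elasticity).** There is $\lambda^*>0$ with $\nabla\mathcal D(\lambda^*)=0$. Let $\pi^*=-A^\top\lambda^*$, and let $\mathsf x_e(\pi)$ be the mean of the minimizer of $\Psi^e(x;s_t)-\pi x$ over $[0,\bar x^e]$. There are $w_e\ge0$ and $\rho$ such that
$$|\mathsf x_e(\pi^*_e+u)-\mathsf x_e(\pi_e^*)-w_eu|\le\rho u^2\qquad\text{for all }u\in\mathbb R,$$
and $L:=A\,\mathrm{diag}(w)A^\top$ is nonsingular.

Write $\xi_t=g_t(\lambda^*)$ and $\Sigma=\mathbb E[\xi_t\xi_t^\top]$. The vector $\xi_t$ has mean zero.

**Assumption 3.** The number $\chi\ge2$ is an upper bound on $n$, $|\mathcal E|$, $M$, $1/\sigma$, $\rho$, $\|L\|$, $\|L^{-1}\|$, $1/\mathrm{tr}\,\Sigma$, and every $\lambda_i^*$ and $1/\lambda_i^*$.

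Assumption 2 plays the role of quadratic dual growth in [1]. The matrix $L$ is a grounded graph Laplacian. It is nonsingular when the links with $w_e>0$, ignoring direction, connect every node to an exit. The covariance $\Sigma$ may be singular and may have entries of either sign.

Below, $P$ denotes a quantity bounded by $(\chi\ell)^C$ that may change between occurrences. We take $\mu$ below a large enough absolute negative power of $\chi$. Then $P\sqrt\mu\le\mu^{1/4}$ for each of the finitely many such quantities in the proofs.

For $b>0$, put $B=\mathrm{diag}(b)$ and $N=B^{1/2}(B^{-1/2}LB^{-1/2})^{1/2}B^{1/2}$, so that $NB^{-1}N=L$. Define
$$f(b):=\frac2\pi\int_0^\infty\mathrm{tr}\big[\Sigma(L+\omega^2B)^{-1}\big]d\omega=\mathrm{tr}(\Sigma N^{-1}),\qquad\kappa:=\inf_{b>0}\{f(b)+\mathbf 1^\top b\}.\tag{5}$$
The function $f$ is convex, nonincreasing, and homogeneous of degree $-1/2$. Informally, it is the cost of absorbing fluctuations in buffers of sizes $b$.

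The converse rests on the following localization property.

**Lemma 1.** *There is $b\in[\chi^{-2}/4,\chi^3]^n$ with $f(b)\ge\kappa/2$ such that, for every set $S$ of nodes,*
$$\mathrm{tr}\big(\Sigma_{SS}(N_{SS})^{-1}\big)\le4\sum_{i\in S}b_i.\tag{6}$$
*Moreover, $N$ has nonpositive off-diagonal entries and $N\mathbf 1\ge0$.*

*Proof.* See Appendix A.

**Theorem 1.** *There is an absolute constant $C_1$ such that, under Assumptions 1–3 and for $\mu\le\chi^{-C_1}$, every causal policy satisfies*
$$G+\mu^{3/2}Q\ge\mu\kappa/11.$$

*Proof.* See Appendix B.

To analyze LA-MM, first freeze its gains and consider the linear system
$$dz=-Lp\,du+\Sigma^{1/2}d\mathsf W_u,\qquad dv_k=(-\omega_kv_k+a_kB^{-1}z)\,du,\qquad p=\sum_kv_k,\tag{7}$$
where $\mathsf W$ is a standard Brownian motion. In stationarity, let
$$V_i(b)=\mathbb E[z_i^2],\qquad J(b)=\mathbb E[p^\top Lp]+\sum_iV_i(b)/b_i.$$

**Lemma 2.** *For $b\in[\chi^{-2},2R]^n$, system (7) is stable. For every $b'>0$,*
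$$J(b)\le Cm^2f(b')+\sum_ib_i'\frac{V_i(b)}{b_i^2}+\frac C\chi\Big(1+\sqrt{\mathbf 1^\top b}\Big).\tag{8}$$

*Proof.* See Appendix C.

This inequality is what makes local tuning possible. Each node keeps $V_i/b_i^2$ bounded on average. Then (8) compares the gains in use with every alternative $b'$, whether or not the gains converge.

**Lemma 3.** *Let $W=\lceil\mu^{-5/2}\rceil$ and $\tilde b=b_{t-2W}$. Under LA-MM, $\mathbb E\|\hat\lambda_t-\lambda^*\|^2\to0$. For all large $t$, $\mathbb E\|z_t\|^4\le P$, and*
$$\Big|\mathbb E\frac{(\bar z_t^i)^2}{(b_t^i)^r}-\mathbb E\frac{V_i(\tilde b)}{\tilde b_i^{\,r}}\Big|\le P\sqrt\mu\quad(r=1,2),\qquad \mathbb E[p_t^\top Lp_t]\le\mathbb E J(\tilde b)+P\sqrt\mu,\tag{9}$$
$$\mathbb E[q_t^i]\le C\sqrt{\ell/\mu}\;\mathbb E\sqrt{V_i(\tilde b)}+P.\tag{10}$$

*Proof.* See Appendix D.

**Theorem 2.** *There is an absolute constant $C_2$ such that, under Assumptions 1–3 and for $\mu\le\chi^{-C_2}$, LA-MM satisfies*
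$$G\le C\kappa\mu\log^{4/3}\chi,\qquad Q\le C\kappa\sqrt{\frac{\log(1/\mu)}\mu}\,\log^{4/3}\chi.\tag{11}$$
*Consequently,*
$$Q\le C\log^2\chi\,\sqrt{\log(1/\mu)}\;Q^*(G).\tag{12}$$

*Proof.* See Appendix E.

The constants in (11) and (12) do not depend on the network. Even the input $\chi$ can be dispensed with. Running LA-MM with $\chi=\mu^{-1/C_2}$ gives the factor $C\log^{5/2}(1/\mu)$ simultaneously on all networks that satisfy the assumptions with this value.

## VI. Comparison with Memoryless Prices

Call a policy *memoryless and local* if it uses prices $\gamma_t^i=\lambda_i^*+\phi_i(q_t^i)$ with each $\phi_i$ nondecreasing. The curves may depend on the whole network, its statistics, and the target cost gap.

**Theorem 3.** *There is an absolute constant $C_3$ such that the following hold on the $n$-node line for $0<\epsilon\le n^{-C_3}$.*

*(a) Every memoryless local policy with $n^{-C_3}$-Lipschitz curves and $G\le\epsilon$ has $Q\ge c\,n^2/\sqrt\epsilon$.*

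*(b) LA-MM, with $\chi=6n^2$ and a suitable $\mu$, has $G\le\epsilon$ and*
$$Q\le Cn^{3/2}\log^3n\,\sqrt{\log(1/\epsilon)/\epsilon}.$$

*Proof.* See Appendix F.

At $\epsilon=n^{-C_3}$, the two backlogs differ by a factor of at least $c\sqrt n/\log^{7/2}n$. The slope condition is a small-stepsize condition. It covers SDG, and LA-SDG with a frozen multiplier, with arbitrary biases and node-dependent stepsizes up to $n^{-C_3}$.

## VII. Concluding Remarks

In elastic flow networks at small cost gaps, local prices with multiscale momentum come within polylogarithmic factors of the best centralized delay. A perfectly learned multiplier combined with a memoryless correction of small slope does not.

The guarantees concern long-run averages. The gains adapt over about $\mu^{-3}$ slots, and the exponents were chosen to keep the proofs short. Whether the logarithmic factors in (12) are necessary for local prices is not settled here.

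## Appendix

Write $\delta=\sqrt\mu$. We first record some consequences of the assumptions.

Strong convexity makes $g_t(\cdot)$ $P$-Lipschitz. Assumption 2 gives
$$\|\nabla\mathcal D(\lambda^*+u)+Lu\|\le P\|u\|^2,\qquad u^\top\nabla\mathcal D(\lambda^*+u)\le-\|u\|\min\{\|u\|,1\}/P.\tag{13}$$
The second inequality follows from the first for $\|u\|\le1/P$, and then from concavity along rays.

If $\beta=\mathbf 1^\top b$, then $f(b)\ge f(\beta\mathbf 1)\ge\chi^{-3/2}\beta^{-1/2}$. Hence
$$1/\chi\le\kappa\le f(\mathbf 1)+n\le\chi^3.\tag{14}$$

Let $r_t=q_{t+1}-q_t-g_t\ge0$ be the unused service, and let
$$e_t=\mathcal L_t(x_t,\lambda^*)-\mathcal D_t(\lambda^*)\ge\tfrac\sigma2\|x_t-x_t(\lambda^*)\|^2.$$

**Proposition 1.** *A causal policy with $Q<\infty$ has $\mathbb E\|q_T\|=o(T)$ and*
$$\langle\Psi_t(x_t)\rangle-\mathcal D(\lambda^*)=\langle e_t+\lambda^{*\top}r_t\rangle.$$

*Proof.* The sequence $\alpha_t=\mathbb E[\mathbf 1^\top q_t]$ starts at zero and has increments at most $nM$. Thus $\alpha_T^2\le2nM\sum_{t\le T}\alpha_t=O(T)$. Now average the identity
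$$\Psi_t(x_t)=\mathcal D_t(\lambda^*)+e_t+\lambda^{*\top}r_t-\lambda^{*\top}(q_{t+1}-q_t).\qquad\blacksquare$$

The proofs measure $G$ from $\mathcal D(\lambda^*)$. This gap is nonnegative by Proposition 1, and Appendix E makes it arbitrarily small. Therefore $\Psi^*=\mathcal D(\lambda^*)$.

### A. Proof of Lemma 1

A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Hence $R_\omega=(L+\omega^2B)^{-1}$ is entrywise nonnegative. Diagonalizing $B^{-1/2}LB^{-1/2}$ gives
$$N=\frac2\pi\int_0^\infty(B-\omega^2BR_\omega B)\,d\omega=\frac2\pi\int_0^\infty BR_\omega L\,d\omega.$$
The first expression gives the off-diagonal signs. The second gives $N\mathbf 1\ge0$, because $L\mathbf 1\ge0$.

Let $b$ minimize $f(b)+\mathbf 1^\top b$ over $b\ge\chi^{-2}\mathbf 1/4$. By (14), $\mathbf 1^\top b\le\chi^3$. Define
$$Y=\frac2\pi\int_0^\infty\omega^2R_\omega\Sigma R_\omega\,d\omega\succeq0.$$
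Then $\partial_if=-Y_{ii}$. Optimality gives $Y_{ii}\le1$, with equality wherever the lower bound on $b_i$ is inactive. In particular, $|Y_{ij}|\le1$.

By Euler's identity and (14),
$$f(b)/2=\sum_ib_iY_{ii}\ge\mathbf 1^\top b-\kappa/4.$$
So $\kappa\le\frac32f(b)+\kappa/4$, which gives $f(b)\ge\kappa/2$.

For $\alpha,\beta>0$,
$$\frac2\pi\int_0^\infty\frac{\omega^2\,d\omega}{(\omega^2+\alpha^2)(\omega^2+\beta^2)}=\frac1{\alpha+\beta}.$$
The same diagonalization therefore yields $NYB+BYN=\Sigma$.

The matrix $T=-(N_{SS})^{-1}N_{SS^c}$ is entrywise nonnegative, and $N\mathbf 1\ge0$ implies $T\mathbf 1\le\mathbf 1$. Hence
$$\mathrm{tr}\big(\Sigma_{SS}(N_{SS})^{-1}\big)=2\sum_{i\in S}b_i\Big(Y_{ii}-\sum_{j\notin S}T_{ij}Y_{ji}\Big)\le4\sum_{i\in S}b_i.\qquad\blacksquare$$

### B. Proof of Theorem 1

**A test function.** Take $b$ and $N$ from Lemma 1, and define
$$\Phi(y)=\max_{\psi\ge0}\{\psi^\top(y-b)-\tfrac12\psi^\top N\psi\},\qquad H(y)=\tfrac12y^\top N^{-1}y-\Phi(y).$$
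Let $\psi$ be the maximizer, $S(y)$ its support, and $\bar y=y-N\psi$. Then $\nabla H=N^{-1}\bar y$. The optimality conditions say that $\bar y\le b$, with equality on $S(y)$.

Suppose $y\ge0$. Off $S(y)$, the signs of $N$ give $\bar y_i\ge y_i$. Thus $0\le\bar y\le b$. Also $\mathbf 1^\top\bar y\le\mathbf 1^\top y$, since $N\mathbf 1\ge0$. It follows that
$$\|\nabla H\|\le P,\qquad\sum_{i\in S(y)}b_i\le\mathbf 1^\top y,\qquad\nabla H^\top L\nabla H=\bar y^\top B^{-1}\bar y\le\mathbf 1^\top y.\tag{15}$$

The support is monotone in $y$. Indeed, let $y\le y'$ have maximizers $\psi,\psi'$, and put $d=[\psi-\psi']^+$. Wherever $d_i>0$, we have $(N\psi)_i=y_i-b_i\le(N\psi')_i$. Hence $d^\top Nd\le d^\top N(\psi-\psi')\le0$, and $d=0$.

Let $\|\Delta\|\le\delta M$ and $S=S(y+\delta M\mathbf 1)$. At both $y$ and $y+\Delta$, the maximum defining $\Phi$ may be restricted to vectors supported on $S$. The restricted maximum is the conjugate of an $N_{SS}$-strongly convex function. Therefore
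$$H(y+\Delta)\ge H(y)+\nabla H(y)^\top\Delta+\tfrac12\big(\Delta^\top N^{-1}\Delta-\Delta_S^\top(N_{SS})^{-1}\Delta_S\big).\tag{16}$$

**Its drift.** We may assume $Q<\infty$ and $G\le\mu\kappa$. Put
$$h(q)=\tfrac25H(\delta q),\qquad u_t=\nabla h(q_t),\qquad\alpha_t=e_t+\lambda^{*\top}r_t.$$
Then $\|u_t\|\le P\delta$ and $u_t^\top r_t\ge-P\delta\alpha_t$. Strong convexity and $\|r_t\|\le M$ give $\|q_{t+1}-q_t-\xi_t\|^2\le P\alpha_t$.

By the definition of $\mathcal D$, (13), and (15),
$$\mathbb E_t[e_t+u_t^\top g_t]\ge\mathcal D(\lambda^*+u_t)-\mathcal D(\lambda^*)\ge-\tfrac2{25}\delta^3\mathbf 1^\top q_t-P\delta^3.$$

Apply (16) with $y=\delta q_t$ and $\Delta=\delta(q_{t+1}-q_t)$. The set $S$ is determined before $s_t$ is drawn. By (6) and (15), the quadratic term contributes to the drift of $h$ at least
$$\tfrac\mu5\big(f(b)-4\delta\mathbf 1^\top q_t\big)-P\delta^3-P\mu\,\mathbb E_t\sqrt{\alpha_t}.$$

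Combining these bounds and using $f(b)\ge\kappa/2$,
$$\mathbb E_t\big[h(q_{t+1})-h(q_t)+(1+P\delta)\alpha_t+P\mu\sqrt{\alpha_t}\big]+\delta^3\mathbf 1^\top q_t\ge\frac{\mu\kappa}{10}-P\delta^3.$$
Average over time. The increments of $h$ vanish in the average by Proposition 1, since $h$ is Lipschitz on the orthant. Also $\langle\alpha_t\rangle=G\le P\mu$. Thus
$$G+\delta^3Q\ge\mu\kappa/10-P\delta^3\ge\mu\kappa/11.\qquad\blacksquare$$

### C. Proof of Lemma 2

**Stability, including clipping.** Write $X=(z,v_0,\dots,v_m)$, and let $FX$ be the drift in (7). With $\check z=z-\bar z$, the drift with clipping is
$$\mathcal F(X)=FX-\big(\Gamma L\check z,\;a_0B^{-1}\check z,\dots,a_mB^{-1}\check z\big).$$

Let $\tilde X$ satisfy $\|\tilde z\|_\infty\le R$. Put $d=X-\tilde X=(d_z,d_0,\dots,d_m)$, and let a dot denote differentiation in the direction $\mathcal F(X)-F\tilde X$. Note that $d_z^\top\check z\ge\|\check z\|^2$.

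For $U_0=\frac12d_z^\top L^{-1}d_z+\sum_kd_k^\top Bd_k/(2a_k)$, we obtain
$$\begin{aligned}\dot U_0&=-\Gamma d_z^\top\check z-\check z^\top\sum_kd_k-\sum_k\frac{\omega_k}{a_k}d_k^\top Bd_k\\&\le-\chi^7\|\check z\|^2-\frac12\sum_k\frac{\omega_k}{a_k}d_k^\top Bd_k.\end{aligned}$$
Here we used Young's inequality and $\|B^{-1}\|\sum_ka_k/\omega_k\le2\chi^7$.

The derivative of $d_z^\top Bd_0$ is at least $\frac12\|d_z\|^2-P(\|\check z\|^2+\sum_k\|d_k\|^2)$. Thus, for a suitable $P$, the form $U=U_0-d_z^\top Bd_0/P$ satisfies
$$\|d\|^2/P\le U\le P\|d\|^2,\qquad\dot U\le-U/P.$$
Since $\|\dot d\|\le P\|d\|$, a step of length $\mu$ contracts the norm $\|\cdot\|_U=\sqrt U$:
$$\|d+\mu(\mathcal F(X)-F\tilde X)\|_U\le(1-\mu/P)\|d\|_U.\tag{17}$$
Taking $\tilde X=0$ and $X$ small, and then rescaling, gives
$$\|e^{uF}\|\le Pe^{-u/P},\qquad\|(I+\mu F)^j\|\le Pe^{-\mu j/P}.\tag{18}$$

**Frequency representation.** Let $\xi$ be distributed as $\xi_t$. For $\omega>0$ and $K=K(\mathrm i\omega)$, solve
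$$\mathrm i\omega z=-Lp+\xi,\qquad y=B^{-1}z,\qquad p=Ky.$$
Set $E_\omega=p^{\mathsf H}Lp+y^{\mathsf H}By$, where $\mathsf H$ denotes conjugate transposition. By Parseval's identity,
$$J(b)=\frac1\pi\int_0^\infty\mathbb E[E_\omega]\,d\omega,\qquad\frac{V_i(b)}{b_i^2}=\frac1\pi\int_0^\infty\mathbb E|y_i|^2\,d\omega.$$

Write $K=|K|e^{-\mathrm i(\pi/2-\varphi)}$ with $0<\varphi\le\pi/2$. Then
$$p^{\mathsf H}\xi=p^{\mathsf H}Lp+e^{\mathrm i(\pi-\varphi)}\omega|K|\,y^{\mathsf H}By.$$
Projecting onto the bisector of the two terms gives
$$|p^{\mathsf H}\xi|\ge\sin(\varphi/2)\big(p^{\mathsf H}Lp+\omega|K|\,y^{\mathsf H}By\big).\tag{19}$$

**The band $\omega_0\le\omega\le\omega_m$.** Here $\frac12\le\omega|K|\le2$, with the lower bound coming from the term $k=0$. Some $k\ge1$ has $\omega_k\in[\omega,2\omega]$, so $\mathrm{Re}\,K\ge2/(5m\omega)$. Thus $\sin\varphi\ge1/(5m)$, and (19) gives $E_\omega\le20m|p^{\mathsf H}\xi|$.

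With $B'=\mathrm{diag}(b')$, the Cauchy–Schwarz inequality gives
$$|p^{\mathsf H}\xi|^2\le\xi^\top(L+\omega^2B')^{-1}\xi\cdot(E_\omega+4y^{\mathsf H}B'y).$$
Separating the cases $E_\omega\le y^{\mathsf H}B'y$ and $E_\omega>y^{\mathsf H}B'y$, we get
$$E_\omega\le2000m^2\,\xi^\top(L+\omega^2B')^{-1}\xi+y^{\mathsf H}B'y.$$
Integration yields the first two terms of (8).

**Low frequencies.** For $\omega<\omega_0$, we have $\varphi\ge\pi/4$ and $|K|\ge1/(2\omega_0)$. Since $|p^{\mathsf H}\xi|^2\le\chi^3p^{\mathsf H}Lp$, both terms in parentheses in (19) are at most $7\chi^3$. Hence
$$y^{\mathsf H}By\le\min\{14\chi^3\omega_0/\omega,\;28\chi^4\omega_0^2\mathbf 1^\top b\}.$$
Bounding the minimum by the geometric mean, this range contributes at most $C\chi^{-1}(1+\sqrt{\mathbf 1^\top b})$.

**High frequencies.** For $\omega>\omega_m\ge\chi^5$, we have $\|KLB^{-1}\|\le2\chi^3/\omega\le\omega/2$. Thus $\|z\|\le2\chi/\omega$ and $E_\omega\le C\chi^4/\omega^2$. This range contributes at most $C/\chi$. $\blacksquare$

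### D. Proof of Lemma 3

The updates (3) imply, deterministically,
$$\chi^{-2}\le b_t^i\le2R,\qquad\|v_{k,t}\|\le P,\qquad\|b_{t+1}-b_t\|\le P\mu^3.$$
Put $\eta_t=\|\hat\lambda_t-\lambda^*\|\le P$. By (13),
$$\mathbb E\eta_{t+1}^2\le(1-t^{-1/2}/P)\,\mathbb E\eta_t^2+M^2/t,$$
so $\mathbb E\eta_t^2\to0$.

**A coarse bound.** Write $u=\gamma_t-\lambda^*=\delta\Gamma z_t+u'$, where $\|u'\|\le\eta_t+P\delta$. Since $\|\nabla\mathcal D(\gamma_t)\|\le P\min\{\|u\|,1\}$, (13) gives
$$\delta\Gamma z_t^\top\nabla\mathcal D(\gamma_t)\le-\min\{\|u\|,1\}\big(\|u\|/P-P\|u'\|\big).$$
Whenever $\|z_t\|\ge P'(1+\eta_t/\delta)$ with $P'$ large enough, it follows that
$$z_t^\top\nabla\mathcal D(\gamma_t)\le-\|z_t\|\min\{\delta P',1\}/P,$$
where $P$ does not depend on $P'$.

Let $\Theta(z)=\exp\sqrt{1+\|z\|^2}$. Its Hessian has norm at most $2\Theta$, and the increments of $z_t$ are at most $P\delta$. The second-order term in its drift is therefore at most $P\mu\Theta(z_t)$. Choosing $P'\le(\chi\ell)^C$ large enough gives
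$$\mathbb E_t\Theta(z_{t+1})\le(1-\mu)\Theta(z_t)+e^{P(1+\eta_t/\delta)}.$$
By bounded convergence,
$$\mathbb Ee^{\|z_t\|}\le e^P\quad\text{for all large }t.\tag{20}$$
This implies the fourth-moment bound.

**A linear comparison system.** Let $t_1=t-2W$, and form $F$ and $\mathcal F$ with the gains $\tilde b=b_{t_1}$. Define
$$X^\circ_{t_1}=0,\qquad X^\circ_{s+1}=(I+\mu F)X_s^\circ+\delta(\xi_s,0).$$
Conditionally on the past at $t_1$, $X_s^\circ$ is a sum of independent centered vectors of norm at most $P\delta$. Its covariance increases to the solution $\Xi$ of
$$F\Xi+\Xi F^\top+\mu F\Xi F^\top+\mathrm{diag}(\Sigma,0)=0.$$
By (18), both $\Xi$ and the covariance of $X_t^\circ$ are within $P\mu$ of the stationary covariance of (7). Bernstein's inequality and a union bound give, with probability at least $1-\mu^{11}$,
$$|z_s^{\circ i}|\le C\sqrt{\ell V_i(\tilde b)}+P\delta\qquad\text{for all }i\text{ and }t_1\le s\le t.\tag{21}$$

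Apply (8) with $b'=\chi^{-2}\mathbf 1/2\le\tilde b/2$. It gives $J(\tilde b)\le C\chi^4+C\sqrt R$, and hence $V_i(\tilde b)\le CR^{3/2}$. By the choice of $R$, the right side of (21) is at most $R/2$.

**Coupling.** Let $\mathcal A_s$ be the event that $\|z_s\|\le P$ and $\eta_s\le\mu$. For suitable $P$ and large $t$, these events hold throughout the window with probability at least $1-\mu^{11}$.

The martingale differences
$$\zeta_s=\mathbb 1_{\mathcal A_s}\big(g_s-\nabla\mathcal D(\gamma_s)-\xi_s\big)$$
have norm at most $P\delta$. Also $\|b_s-\tilde b\|\le P\delta$ throughout the window. On $\mathcal A_s$, (13) therefore gives
$$X_{s+1}=X_s+\mu\mathcal F(X_s)+\delta(\xi_s+\zeta_s,0)+O(P\delta\mu).$$

Define $\tilde X$ like $X^\circ$, but driven by $\xi_s+\zeta_s$. By (18) and Azuma's inequality, $\|\tilde X_s-X_s^\circ\|\le P\delta$ throughout the window, with probability at least $1-\mu^{11}$.

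On the intersection of these three events, $\|\tilde z_s\|_\infty\le R$. The noise cancels in $X-\tilde X$, so (17) gives
$$\|X_{s+1}-\tilde X_{s+1}\|_U\le(1-\mu/P)\|X_s-\tilde X_s\|_U+P\delta\mu.$$
Consequently, with probability at least $1-\mu^{10}$, (21) holds and
$$\|X_s-X_s^\circ\|\le P\delta,\qquad\bar z_s=z_s\qquad(t-W\le s\le t).\tag{22}$$
Both $X_t$ and $X_t^\circ$ have fourth moments at most $P$. The exceptional event thus changes second moments by at most $P\mu^5$. This proves (9).

**The physical queue.** Iterating (1) and using (3),
$$\begin{aligned}\delta q_t^i&=\max_{s\le t}\{z_t^i-z_s^i-\mu^2(t-s)\}\\&\le2\max_{t-W\le s\le t}|z_s^i|+\sum_{s<t-W}\big[\|z_s\|-\mu^2(t-s)\big]^+.\end{aligned}$$
The finitely many terms not covered by (20) vanish for large $t$. The rest of the sum has expectation at most $C\mu^{-2}e^{P-1/\delta}\le\delta$.

The maximum is controlled by (21) and (22). By Cauchy–Schwarz, its expectation on the exceptional event is at most $(\mu^{10}WP)^{1/2}\le\delta$. This proves (10). $\blacksquare$

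### E. Proof of Theorem 2

The gain update gives, at each node,
$$b_{t+1}-b_t\le\frac{\mu^3}2\Big(\frac{\bar z_t^2+\chi^{-4}}{b_t}-b_t\Big),\qquad\ln\frac{b_{t+1}^2}{b_t^2}\ge\mu^3\Big(\frac{\bar z_t^2}{b_t^2}-1\Big)-P\mu^6.$$
Both left sides telescope, and the gains are bounded above and away from zero. Averaging and using (9),
$$\langle\mathbf 1^\top b_t\rangle\le\langle J(b_t)\rangle+2/\chi,\qquad\big\langle V_i(b_t)/(b_t^i)^2\big\rangle\le2.$$

The last term of (8) is at most $\frac12\mathbf 1^\top b+C/\chi$. Averaging (8) therefore gives, for every fixed $b'>0$,
$$\langle J(b_t)\rangle+\langle\mathbf 1^\top b_t\rangle\le C\big(m^2f(b')+\mathbf 1^\top b'+1/\chi\big).$$
Substitute $b'=m^{4/3}b$ and minimize over $b$. By homogeneity and (14),
$$\langle J(b_t)\rangle+\langle\mathbf 1^\top b_t\rangle\le Cm^{4/3}\kappa.\tag{23}$$

Since $2\sqrt{V_i}\le V_i/b_i+b_i$, the backlog bound in (11) follows from (10) and (23).

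For the cost, put $u_t=\gamma_t-\lambda^*$. By (13),
$$\mathbb E_t[\mathcal L_t(x_t,\lambda^*)]=\mathcal D(\gamma_t)-u_t^\top\nabla\mathcal D(\gamma_t)\le\mathcal D(\lambda^*)+u_t^\top Lu_t+P\|u_t\|^3.$$
Because $\mathbb E\|z_t\|$ is bounded, the time average of $\mathbb E[g_t]$ tends to $-\delta^3\mathbf 1$. Lemma 3 and (23) now give
$$G\le\mu\langle J(b_t)\rangle+P\delta^3\le Cm^{4/3}\kappa\mu=:\epsilon.$$

Finally, apply Theorem 1 with $\mu'=22\epsilon/\kappa$, which is admissible when $C_2$ is large enough. It gives
$$Q^*(G)\ge Q^*(\epsilon)\ge\frac{\kappa}{22\sqrt{\mu'}}\ge\frac{c\kappa}{m^{2/3}\sqrt\mu}.$$
Comparison with (11) proves (12). $\blacksquare$

### F. Proof of Theorem 3

On the line, the optimal flows are $x^*_i=2(n-i+1)$ and $\lambda_i^*=\sum_{j\le i}x_j^*$. Also $w_e=1$, $\Sigma=I/3$, $(L^{-1})_{ij}=\min(i,j)$, and $\|L\|\le4$. The assumptions hold with $\chi=6n^2$.

**Part (b).** The eigenvalues of $L$ are $4\sin^2\frac{(2j-1)\pi}{4n+2}$, so $\mathrm{tr}\,L^{-1/2}\le Cn\log n$. Taking $b=(\log n)^{2/3}\mathbf 1$ gives $\kappa\le Cn\log^{2/3}n$. Apply (11) with $\mu=c\epsilon/(n\log^2n)$.

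For part (a), assume $Q<\infty$ and put $\Lambda=n^{-C_3}$. Write $p_t^i=\phi_i(q_t^i)$, $p_t^0=0$, $y_t=x_t-x^*$, and $u_t=Ay_t$. Then $g_t=u_t+\xi_t$, and $y_t^i$ is $p_t^i-p_t^{i-1}$ clipped to an interval containing $[-2,2]$. Proposition 1 gives
$$\langle\|y_t\|^2\rangle\le2\epsilon,\qquad\langle\mathbf 1^\top r_t\rangle\le\epsilon.$$

Call a slot *calm* if $\|y_t\|_1\le1/400$. In a calm slot, $u_t=-Lp_t$ and all $|p_t^i|$ and $|u_t^i|$ are at most $1/400$. The other slots have average probability at most $Cn\epsilon$.

**Step 1: small cost forces small slopes.** Let $\nu_t^i=\phi_i'(q_t^i)$ if $q_t^i>0$, and $\nu_t^i=0$ otherwise. This is defined almost surely, since arrivals have a density. We claim
$$\langle\mathbf 1^\top\nu_t\rangle\le C\epsilon.\tag{24}$$

Extend $\phi_i$ as a constant to negative arguments, and clip it to $[-1,1]$ to obtain $\hat\phi_i$. Let $\tilde\phi_i$ be the convolution of $\hat\phi_i$ with $e^{-|\cdot|}/2$, and put $\theta_i=\tilde\phi_i'$. Then
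$$0\le\theta_i\le\Lambda,\qquad\theta_i(a+a')\ge e^{-|a'|}\theta_i(a),\qquad|\tilde\phi_i-\hat\phi_i|\le\theta_i.$$

Define the convex Lipschitz function $h(q)=\sum_i\int_0^{q^i}\tilde\phi_i$. The clipped prices at the ends of link $i$ differ by at most $|y_t^i|$. Summation by parts therefore gives
$$\nabla h(q_t)^\top u_t\ge-\|y_t\|^2-\sum_i\theta_i(q_t^i)|u_t^i|.$$
In a slot that is not calm, the last sum is at most $2\Lambda\|y_t\|_1\le\|y_t\|^2$.

In a calm slot, each queue rises by at least $1/4$ with probability at least $1/4$. Its expected convexity remainder is then at least $\theta_i(q_t^i)/200$. Hence
$$\mathbb E_t[h(q_{t+1})-h(q_t)]\ge\frac{\mathbb 1_{\rm calm}}{400}\sum_i\theta_i(q_t^i)-2\|y_t\|^2-\mathbb E_t[\mathbf 1^\top r_t].$$
Averaging gives $\langle\mathbb 1_{\rm calm}\sum_i\theta_i(q_t^i)\rangle\le C\epsilon$.

After a calm slot, $q_{t+1}^i$ has conditional density at most $1/2$ on $(0,\infty)$. It lies within distance $2$ of $q_t^i$, where $\phi_i=\hat\phi_i$. Thus $\mathbb E_t\nu_{t+1}^i\le e^2\theta_i(q_t^i)$. The other slots contribute at most $Cn^2\Lambda\epsilon$ to (24), which proves the claim.

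Let $\tau=\lceil c_1n^3/\epsilon\rceil$, with $c_1$ a small absolute constant fixed below. By averaging, there is a window of $\tau$ slots starting at some $t_0$ such that:

- the expected sums of $\mathbf 1^\top\nu_t$ and of $\mathbf 1^\top r_t$ are at most $C\epsilon\tau$;
- the expected number of slots that are not calm is at most $Cn\epsilon\tau$;
- the expected backlog at both ends is at most $C(Q+1)$.

All sums over time below run over this window.

**Step 2: small slopes move extra work slowly.** Fix one arrival variable $\xi_s^k$ in the window, and let $\partial$ be the right derivative with respect to it. Put $d_t=\partial q_t$ and $\pi_t^i=\nu_t^id_t^i$. Almost surely, $d_t=0$ for $t\le s$, $d_{s+1}$ is zero or the $k$th unit vector, and
$$d_{t+1}=D_t(d_t-L_t\pi_t)\qquad(t>s).$$
Here $D_t$ zeroes the coordinates of queues that empty. The matrix $L_t$ is the Laplacian of a subset of the links, and equals $L$ in calm slots. Since $\Lambda\le1/4$, we have $d_t\ge0$ and $\mathbf 1^\top d_t\le1$.

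Consider the energy $d_t^\top L^{-1}d_t$, which is at most $n$ at $t=s+1$. The matrix $D_t$ cannot increase it, because $L^{-1}$ has nonnegative entries. In a calm slot it drops by at least
$$2\pi_t^\top d_t-\pi_t^\top L\pi_t\ge\pi_t^\top d_t.$$
In any other slot it rises by at most $8n\Lambda$, and $\pi_t^\top d_t\le\Lambda$. Thus $\mathbb E\sum_t\pi_t^\top d_t\le2n$. By Cauchy–Schwarz,
$$\mathbb E\sum_t\mathbf 1^\top\pi_t\le\Big(2n\,\mathbb E\sum_t\mathbf 1^\top\nu_t\Big)^{1/2}\le C\sqrt{c_1}\,n^2.\tag{25}$$

**Step 3: the noise accumulates.** Let $v=L^{-1}\mathbf 1$. Then $0\le v_i\le n^2$ and $\mathbf 1^\top v\ge n^3/3$. Define
$$Y=v^\top\Big(q_{t_0+\tau}-q_{t_0}-\sum_tr_t\Big)=\sum_tv^\top(\xi_t+u_t).$$
The first expression shows that $0\le\partial Y\le n^2$, because the final mass of $d_t$ and all mass removed by the matrices $D_t$ total at most one.

The second expression gives $\partial Y=v_k-\sum_tv^\top L_t\pi_t$. Each summand equals $\mathbf 1^\top\pi_t$ in a calm slot, and has absolute value at most $2n\Lambda$ otherwise. By (25),
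$$\mathbb E|\partial Y-v_k|\le C\sqrt{c_1}\,n^2.$$

Integration by parts for the uniform law gives
$$\mathbb E[\xi_s^kY]=\mathbb E\big[\tfrac12\big(1-(\xi_s^k)^2\big)\partial Y\big]\ge v_k/3-C\sqrt{c_1}\,n^2.$$
Let $Z=\sum_{s,k}\xi_s^k$ and $\tilde Y=Y-\mathbb E_{t_0}Y$. Summing over $s$ and $k$, and fixing $c_1$ small enough, we obtain $\mathbb E[\tilde YZ]\ge\tau n^3/10$.

The Efron–Stein inequality gives $\|\tilde Y\|_{L^2}\le Cn^2\sqrt{n\tau}$, and independence gives $\|Z\|_{L^4}\le C\sqrt{n\tau}$. By Hölder's inequality,
$$\mathbb E[\tilde YZ]\le\|\tilde Y\|_{L^1}^{1/2}\|\tilde Y\|_{L^2}^{1/2}\|Z\|_{L^4}.$$
Hence $\mathbb E|\tilde Y|\ge cn^2\sqrt{n\tau}$.

The choice of window also gives $\mathbb E|\tilde Y|\le Cn^2(Q+1+\epsilon\tau)$. Therefore
$$Q\ge c\,n^2/\sqrt\epsilon-Cn^3.$$
For $\epsilon\le n^{-C_3}$ with $C_3$ large, the second term is at most half the first. $\blacksquare$
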